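# The price of distribution-free oracle inequalities for projection structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for a family of linear subspaces are usually proved for Gaussian noise and then expected to survive under sub-Gaussian noise of unknown law. We determine how far this is true, for an arbitrary design, family and loss norm. With $N$ observations, the worst-case loss in the rate is of order $N^{1/4}$, and two subspaces suffice to incur it. If the family is stable under sums, in the sense of Condition (A3) of Belitser and Nurushev taken up to a constant, the worst-case loss drops to $\exp(\Theta(\sqrt{\log N}))$. If, moreover, the norm is Hilbertian, it is $(\log N)^{\Theta(1)}$. For families stable under sums we also give a deterministic compatibility condition that is necessary and sufficient, up to constants, for a distribution-free oracle inequality. As a consequence, an estimator of Dantzig type reproduces every oracle inequality that any estimator attains under Gaussian noise, within the last two factors.

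# Part I. Theory

## 1. Introduction

Consider the linear model
$$
Y=\mathrm X\theta+\sigma\xi\in\mathbb R^N,\qquad \theta\in\Theta. \tag{1.1}
$$
Here $\Theta$ is a finite-dimensional vector space, $\mathrm X:\Theta\to\mathbb R^N$ is a known linear map, and $\sigma>0$ is known. Errors are measured in a norm $\|\cdot\|$ on $\Theta$, which need not be related to $\mathrm X$.

A *projection structure* is a finite family of subspaces $\mathbb L_I\subseteq\Theta$, $I\in\mathcal I$, with complexities $\omega(I)>0$. Its *oracle rate*, with approximation constant $a\ge1$, is
$$
r(\theta;a,\sigma)=\min_{I\in\mathcal I}\big\{a\operatorname{dist}(\theta,\mathbb L_I)+\sigma\omega(I)\big\}, \tag{1.2}
$$
the distance being taken in $\|\cdot\|$.

Belitser and Nurushev [1] organize smoothness, sparsity, clustering and shape constraints in this way; their majorant $\rho(I)$ corresponds to $\omega^2(I)$. They seek guarantees that are *local*, meaning stated in terms of the oracle rate, and *distribution-free*, meaning valid without knowledge of the law of $\xi$. Their general theory concerns the Euclidean loss of $\mathrm X\theta$, with complexities satisfying a summability condition. In that setting sub-Gaussian noise costs only a constant factor over Gaussian noise; see also [2, 7]. Other losses are reached in [1] only for sparse regression, through a sufficient compatibility condition on the design.

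This leaves two questions about the framework as a whole.

1. Which oracle rates can be attained in a distribution-free manner?
2. If a rate is attained by some estimator under Gaussian noise, how much of it survives when the noise law is unknown?

## 2. The scope of the paper

### 2.1. Three regimes

Call the *price* of a problem the factor by which a rate attainable under Gaussian noise must be enlarged to become attainable under all sub-Gaussian noises at once. Corollary 4.1 gives its worst-case order.

| Family of subspaces | Loss | Worst-case price |
|---|---|---|
| arbitrary | arbitrary or Hilbertian | $\Theta(N^{1/4})$ |
| satisfying (A3) | arbitrary norm | $\exp(\Theta(\sqrt{\log N}))$ |
| satisfying (A3) | Hilbertian | $(\log N)^{\Theta(1)}$ |

The upper bounds do not depend on the design, on $\dim\Theta$, or on the number of subspaces. Condition (A3) asks that the sum of two structures be contained in a structure of comparable complexity. It is introduced in [1] for confidence sets, but it turns out to separate a polynomial price from a subpolynomial one in estimation.

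### 2.2. A necessary and sufficient condition

Under (A3), a distribution-free oracle inequality exists exactly when approximately structured vectors can be controlled by a sequence of one-dimensional projections of their images (Theorem 4.1).

Our main step is to derive this deterministic condition from the mere existence of a good estimator for Gaussian noise (Theorem 4.2). If the condition fails, some approximately structured random vector behaves like noise. We observe it in Gaussian noise and replace it by a conditional mean. The assumed estimator keeps this replacement close in the loss norm, while an information inequality shrinks its image in Euclidean norm. Repetition produces a structured vector that is large in the loss norm but cannot be told from zero.

### 2.3. Earlier work

For deterministic noise, the equivalence between instance optimality and a null space property is due to Cohen, Dahmen and DeVore [5], and for general models to Bourrier et al. [3]. Our estimator and the short proof of Theorem 4.1(i) follow their pattern. In those works the norm measuring the noise is given in advance, whereas here it has to be found.

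Estimators that constrain finitely many linear forms of the residual include the Dantzig selector [4] and the polyhedral estimates of Juditsky and Nemirovski [8], who treat sparse signals in [9]. Near-minimaxity of polyhedral estimates is proved in [8] for convex sets and norms of special geometry. Donoho [6] links Gaussian estimation of a linear functional over a convex class to deterministic recovery. For direct observations and Euclidean loss, sub-Gaussian minimax rates over star-shaped sets are given in [13].

That weak noise assumptions can slow down *testing* was shown by Marteau and Sapatinas [10]. Talagrand's comparison theorem [15] bounds norms of sub-Gaussian vectors by their Gaussian counterparts. It does not answer question 2, because the error of a nonlinear estimator is not convex in the noise. We know of no earlier transfer theorem, or matching lower bound, for general unions of subspaces.

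Besides Talagrand's theorem, we use Maurey's sampling argument [12], the median device of Nemirovski and Yudin [11], and the control of conditional means by mutual information, as in Russo and Zou [14].

### 2.4. Organization of the rest of the paper

Section 3 contains the conditions and the estimator, and Section 4 the results. Section 5 proves the general theorems. Part II treats sparse regression and constructs the models that give the lower bounds.

## 3. Preliminaries

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and for cardinality. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_{\rm op}=s_1$. The letter $Z$ denotes a standard Gaussian vector or matrix. The constants $c,C>0$ are absolute unless stated otherwise and may change between occurrences. Estimators may be randomized.

A vector $\xi\in\mathbb R^d$ is *sub-Gaussian* if $\mathbb Ee^{\langle y,\xi\rangle}\le e^{|y|^2/2}$ for all $y$. Integrating over $y=\sqrt s\,Z$ gives
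$$
\mathbb Ee^{s|\xi|^2/2}\le(1-s)^{-d/2},\qquad 0\le s<1. \tag{3.1}
$$

The norm $\|\cdot\|$ has *type* $q\in(1,2]$ with constant $T$ if $\mathbb E\|\sum_i\epsilon_ix_i\|^q\le T^q\sum_i\|x_i\|^q$ for all finite sequences $(x_i)$, where the $\epsilon_i$ are independent random signs. Hilbertian norms have type 2 with $T=1$.

We use four published facts.

**(F1)** ([15, Section 2.4].) For bounded $S\subset\mathbb R^N$ with $0\in S$, there are vectors $t_1,t_2,\dots$ with $|t_j|\sqrt{\log(j+1)}\le C\,\mathbb E\sup_{t\in S}\langle t,Z\rangle$ such that $S$ lies in the closed convex hull of $\{0,t_1,t_2,\dots\}$.

**(F2)** ([16, Section 2.5].) If $\mathbb E\zeta=0$ and $\mathbb P(|\zeta|>t)\le Ke^{-t^2/K}$ for all $t>0$, then $\mathbb Ee^{s\zeta}\le e^{K's^2}$ for all $s$, where $K'$ depends only on $K$.

**(F3)** ([16, Chapters 4 and 7].) If $Z$ is $d\times d'$ with $d\le d'$, then
$$
\mathbb E\|Z\|_{\rm op}\le2\sqrt{d'},\qquad \mathbb E\|Z\|^2_{\rm op}\le Cd',\qquad \mathbb E\|ZZ^T-d'\mathrm I\|_{\rm op}\le C\sqrt{dd'}.
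$$

**(F4)** ([2].) Let $S_j$ be finitely many subspaces of a Euclidean space, with weights $x_j\ge0$ such that $\sum_je^{-x_j}\le2$. From $\mu+\delta Z$ one can construct $\hat\mu$ such that, for all $\mu$,
$$
\mathbb E|\hat\mu-\mu|^2\le C\min_j\{\operatorname{dist}^2(\mu,S_j)+\delta^2(\dim S_j+x_j+1)\}.
$$

### 3.2. Conditions

Throughout, $a,b,v,\kappa\ge1$.

**Property G($a$).** Some estimator satisfies $\mathbb P_\theta(\|\hat\theta-\theta\|\le r(\theta;a,\sigma))\ge3/4$ for all $\theta\in\Theta$ when $\xi=Z$.

**Property DF($b,v$).** Some estimator satisfies $\mathbb P_\theta(\|\hat\theta-\theta\|\le r(\theta;b,v\sigma))\ge3/4$ for all $\theta\in\Theta$ and all sub-Gaussian $\xi$.

Since $r(t\theta;a,t\sigma)=t\,r(\theta;a,\sigma)$ for $t>0$, either property holds for all $\sigma$ once it holds for one.

**Condition (A3).** For all $I,J\in\mathcal I$ there is $I'\in\mathcal I$ with
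$$
\mathbb L_I+\mathbb L_J\subseteq\mathbb L_{I'},\qquad \omega(I')\le\kappa\max\{\omega(I),\omega(J)\}.
$$
The condition of the same name in [1] implies this one with $\kappa=\sqrt2$.

A sequence of unit vectors $\phi_1,\phi_2,\ldots\in\mathbb R^N$ defines the *test seminorm*
$$
|y|_*=\sup_{j\ge1}\frac{|\langle\phi_j,y\rangle|}{\sqrt{\log(j+1)}}.
$$
For sub-Gaussian $\xi$ and $\tau\ge3$, a union bound gives
$$
\mathbb P(|\xi|_*>\tau)\le2\sum_{j\ge2}j^{-\tau^2/2}\le3\cdot2^{-\tau^2/2}. \tag{3.2}
$$

**Condition C($b,v$)** (compatibility). For some test seminorm,
$$
\|x\|\le b\operatorname{dist}(x,\mathbb L_I)+v\,\omega(I)\,|\mathrm Xx|_*\qquad\text{for all }x\in\Theta,\ I\in\mathcal I. \tag{3.3}
$$

### 3.3. Construction of the estimator

Assume (A3) and C($b,v$). Fix $\tau\ge3$ and put $\bar r=r(\cdot\,;b,2\kappa v\tau\sigma)$. Let $\hat\theta_\tau$ be a measurable choice of a point in
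$$
\{\vartheta\in\Theta:\ |Y-\mathrm X\vartheta|_*\le\tau\sigma\} \tag{3.4}
$$
at which $\bar r$ is at most twice its infimum over this set. If the set is empty, put $\hat\theta_\tau=0$.

## 4. Main results

### 4.1. Which oracle rates are distribution-free

**Theorem 4.1.**

(i) *Under (A3) and C($b,v$), for all $\theta\in\Theta$, all sub-Gaussian $\xi$ and all $\tau\ge3$,*
$$
\mathbb P_\theta\big(\|\hat\theta_\tau-\theta\|>3r(\theta;b,2\kappa v\tau\sigma)\big)\le3\cdot2^{-\tau^2/2}.
$$
*In particular, DF($3b,18\kappa v$) holds.*

(ii) *For any family, DF($b,v$) implies C($5b,Cv$).*

**Remark 4.1.** Part (i) uses the noise only through $|\xi|_*$. In the language of [1], it needs moment bounds only for the projections on the auxiliary lines $\mathbb R\phi_j$, with a majorant of order $\log(j+1)$.

### 4.2. Transfer from Gaussian noise

**Theorem 4.2.** *Suppose G($a$) holds, and let $k\ge1$ be any integer.*

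(i) *DF($3a,20N^{1/4}$) holds.*

(ii) *C($b,v$) holds with*
$$
b=8a(6a)^k,\qquad v=C(6a)^k\sqrt k\,N^{1/(2k)}.
$$

(iii) *If (A3) holds and the norm has type $q$ with constant $T$, then C($b,v$) holds with*
$$
b=48ak,\qquad v=C\kappa\,k^{3/2}(192\,aTk)^{\gamma}N^{1/(2k)},\qquad \gamma=\frac{q}{q-1}\log_2\kappa.
$$

Under (A3), Theorem 4.1(i) turns (ii) and (iii) into distribution-free oracle inequalities for $\hat\theta_\tau$. The natural choices are $k\asymp\sqrt{\log N}$ in (ii) and $k\asymp\log N$ in (iii). For a Hilbertian loss and the original condition of [1], this gives $b\lesssim a\log N$ and $v\lesssim a(\log N)^{5/2}$.

### 4.3. Sharpness

**Theorem 4.3.** *There are absolute constants $a_0,m_0$ for which the following problems exist. Each of them satisfies G($a_0$).*

(i) *For $N\ge2$, a problem with two subspaces and a Hilbertian loss in which DF($b,v$) implies $v\ge cN^{1/4}$, whatever the value of $b$.*

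(ii) *For integers $k\ge1$, $m\ge m_0$ and $N\ge m^{50k}$, a problem satisfying (A3) with $\kappa=16$ in which DF($b,v$) implies $b\,2^{-k}+v/m\ge c$.*

(iii) *For $k\ge1$ and $N\ge(k\vee m_0)^{50k}$, a problem with a Hilbertian loss satisfying (A3) with $\kappa=2$ in which DF($b,v$) implies $b+v\ge c\sqrt k$.*

Thus, for $k\le c\sqrt{\log N}$, the whole trade-off in Theorem 4.2(ii) is optimal up to the constants in the exponents.

Define the price of a problem as $\inf\{P\ge1:\mathrm{DF}(P,P)\text{ holds}\}$. Let $\mathcal P_N$ be its supremum over all problems with $N$ observations satisfying G($a$). Let $\mathcal P^{A3}_N$ be the supremum over those that also satisfy (A3), and $\mathcal P^{A3,H}_N$ the supremum when in addition the loss is Hilbertian.

**Corollary 4.1.** *Fix $a\ge a_0$ and $\kappa\ge16$. For large $N$, with constants depending only on $a$ and $\kappa$,*
$$
\begin{aligned}
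cN^{1/4}&\le\mathcal P_N\le CN^{1/4},\\
e^{c\sqrt{\log N}}&\le\mathcal P_N^{A3}\le e^{C\sqrt{\log N}},\\
c\Big(\frac{\log N}{\log\log N}\Big)^{1/2}&\le\mathcal P_N^{A3,H}\le C(\log N)^{3/2+2\log_2\kappa}.
\end{aligned}
$$

*Proof.* The upper bounds follow from Theorems 4.1(i) and 4.2 with the choices of $k$ above. The first lower bound is Theorem 4.3(i). For the second, take $m=2^k$ and $k=\lfloor c\sqrt{\log N}\rfloor$ in Theorem 4.3(ii). For the third, take $k=\lfloor c\log N/\log\log N\rfloor$ in Theorem 4.3(iii). ∎

**Remark 4.2.** The exact power of the logarithm in the third regime is not determined. Our examples use $\kappa>\sqrt2$, so smaller prices at $\kappa=\sqrt2$ are not excluded. The directions $\phi_j$ come from a minimax argument, and we make no claim about computing them.

## 5. Proofs

### 5.1. Technical lemmas

A finitely supported random element $W$ of $\Theta$ is called *$D$-light* if
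$$
\mathbb Ee^{\langle y,\mathrm XW\rangle}\le De^{|y|^2/2}\qquad\text{for all }y\in\mathbb R^N.
$$
In that case $\mathbb P(|\langle y,\mathrm XW\rangle|>t)\le2De^{-t^2/2}$ for unit $y$. In particular, an 8-light $W$ satisfies $\mathbb E|\mathrm XW|^2\le(2+2\log16)N\le8N$.

For $0<\eta\le1\le\lambda$, define the set of large, approximately structured vectors
$$
\mathcal E(\eta,\lambda)=\big\{x:\ \operatorname{dist}(x,\mathbb L_I)\le\eta\|x\|\ \text{ and }\ \lambda\omega(I)\le\|x\|\ \text{ for some }I\big\}.
$$
It is symmetric and does not contain $0$.

**Lemma 5.1.** *If no 8-light $W$ takes its values in $\mathcal E(\eta,\lambda)$, then C($1/\eta,C\lambda$) holds.*

*Proof.* Let $E=\mathrm X\mathcal E(\eta,\lambda)$, let $B$ be the closed Euclidean ball of radius $2\sqrt N$, and let $F$ be the closure of $E\cap B$. Consider the kernel
$$
K(u,y)=e^{\langle u,y\rangle-|u|^2/2}=e^{|y|^2/2-|u-y|^2/2}.
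$$
For $y\in B$, projecting $u$ onto $B$ does not decrease $K(u,y)$. The hypothesis therefore gives $\max_{u\in B}\int K(u,y)\,\mu(dy)\ge8$ for every finitely supported probability $\mu$ on $E\cap B$. By uniform continuity of $K$, the same holds for every probability on $F$.

If $F\neq\varnothing$, the minimax theorem for continuous kernels on compact sets provides a probability $\nu$ on $B$ such that
$$
f(y)=\int K(u,y)\,\nu(du)\ge8\qquad\text{for all }y\in F.
$$
If $F=\varnothing$, take $\nu=\delta_0$. In both cases $f$ is convex and $\mathbb Ef(Z)=1$. The set
$$
A=\{y:\ |y|<2\sqrt N,\ f(y)<8,\ f(-y)<8\}
$$
is open, convex, symmetric and disjoint from $E$. By Markov's inequality, $\mathbb P(Z\in A)\ge1/2$.

The mean of a norm of $Z$ is at most an absolute multiple of its median, so the gauge of $A$ satisfies $\mathbb E\|Z\|_A\le C$. Applying (F1) to the polar of $A$ gives a test seminorm with $\|y\|_A\le C|y|_*$ for all $y$. Hence $|y|_*\ge1/C$ on $E$.

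Now fix $x$ and $I$. If $\operatorname{dist}(x,\mathbb L_I)\ge\eta\|x\|$, then (3.3) holds with $b=1/\eta$. Otherwise $\lambda\omega(I)x/\|x\|\in\mathcal E(\eta,\lambda)$, which gives $\|x\|\le C\lambda\omega(I)|\mathrm Xx|_*$. ∎

For $\mathcal E\subseteq\Theta$, let $\mathcal H_\varepsilon(\mathcal E)$ be the set of $y\ne0$ that are convex combinations of points $x\in\mathcal E$ with $\|x-y\|\le\varepsilon\|y\|$.

**Lemma 5.2.** *Assume G($a$). Let $L>0$ and $\varepsilon\le1/4$, and suppose that $r(x;a,L)\le\varepsilon\|x\|$ for all $x\in\mathcal E$. If $W$ is $D$-light with values in $\mathcal E$, then there is a $(4D/3)$-light $W'$ with values in $\mathcal H_{4\varepsilon}(\mathcal E)$ such that*
$$
\mathbb E|\mathrm XW'|^2\le\frac43\Big(\frac{\mathbb E|\mathrm XW|^2}{L^2}+2\log(2D)\Big).
$$

*Proof.* Apply the estimator from G($a$), at noise level $L$, to $\tilde Y=\mathrm XW+LZ$. Define the finitely valued random set
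$$
U=\{x\in\operatorname{supp}W:\ \|\hat\theta-x\|\le\varepsilon\|x\|\}.
$$
The event $S=\{W\in U\}$ has probability at least $3/4$. Put $U'=(U,1_S)$, and let $W'$ have the law of $\mathbb E[W\mid U']$ conditionally on $S$.

*Location.* On $S$, the point $y=\mathbb E[W\mid U']$ is a convex combination of points of $U$. Each point of $U$, and hence $y$, is within $\varepsilon\|\hat\theta\|/(1-\varepsilon)$ of $\hat\theta$. Also $\hat\theta\neq0$, because $0\notin\mathcal E$. Thus $\|y\|\ge\|\hat\theta\|(1-2\varepsilon)/(1-\varepsilon)>0$, and for $x\in U$,
$$
\|x-y\|\le\frac{2\varepsilon}{1-2\varepsilon}\|y\|\le4\varepsilon\|y\|.
$$

*Lightness.* By Jensen's inequality,
$$
\mathbb Ee^{\langle u,\mathrm XW'\rangle}\le\mathbb E\big[e^{\langle u,\mathrm XW\rangle}\mid S\big]\le\tfrac43De^{|u|^2/2}.
$$

*Euclidean size.* Let $M=\mathbb E[\mathrm XW\mid U']$. The variational formula for relative entropy gives, for every $u$,
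$$
\langle u,M\rangle\le\mathrm{KL}(P_{W|U'}\,\|\,P_W)+\log D+|u|^2/2.
$$
Take $u=M$ and average. With $\mathsf I$ denoting mutual information, this yields $\mathbb E|M|^2\le2\mathsf I(W;U')+2\log D$. By data processing,
$$
\mathsf I(W;U')\le\mathsf I(W;\tilde Y)+\log2\le\frac{\mathbb E|\mathrm XW|^2}{2L^2}+\log2.
$$
Conditioning on $S$ costs a factor of at most $4/3$. ∎

**Lemma 5.3.** *Assume G($a$) and put $L=5\sqrt k\,N^{1/(2k)}$. Let $\mathcal E_0,\dots,\mathcal E_k\subseteq\Theta$ and $\varepsilon_0,\dots,\varepsilon_k\le1/4$ satisfy*
$$
r(x;a,L)\le\varepsilon_j\|x\|\ \text{ on }\mathcal E_j\quad(j\le k),\qquad \mathcal H_{4\varepsilon_j}(\mathcal E_j)\subseteq\mathcal E_{j+1}\quad(j<k).
$$
*Then no 8-light $W$ takes its values in $\mathcal E_0$.*

*Proof.* Otherwise Lemma 5.2 produces $8(4/3)^j$-light elements $W_j$ with values in $\mathcal E_j$. The numbers $V_j=\mathbb E|\mathrm XW_j|^2$ satisfy $V_0\le8N$ and
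$$
V_{j+1}\le\tfrac12N^{-1/k}V_j+\tfrac83\big(\log16+k\log\tfrac43\big).
$$
Hence $V_k\le4+\frac{16}3(\log16+k\log\frac43)\le25k$, so some $x\in\mathcal E_k$ has $|\mathrm Xx|\le L$. The laws of $LZ$ and $\mathrm Xx+LZ$ are then within $1/\sqrt{2\pi}<1/2$ in total variation.

On the other hand, $r(0;a,L)\le r(x;a,L)\le\|x\|/4$. The disjoint events $\{\|\hat\theta\|\le\|x\|/4\}$ and $\{\|\hat\theta-x\|\le\|x\|/4\}$ therefore have probability at least $3/4$ under the respective laws. This forces a total variation distance of at least $1/2$, a contradiction. ∎

### 5.2. Proofs of the theorems

**Proof of Theorem 4.1.** (i) On the event $\{|\xi|_*\le\tau\}$, the true $\theta$ lies in (3.4). Hence $\bar r(\hat\theta_\tau)\le2\bar r(\theta)$, and $x=\hat\theta_\tau-\theta$ satisfies $|\mathrm Xx|_*\le2\tau\sigma$. Let $I$ and $J$ attain the minima defining $\bar r(\theta)$ and $\bar r(\hat\theta_\tau)$, and take $I'$ from (A3). By (3.3),
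$$
\|x\|\le b\operatorname{dist}(x,\mathbb L_{I'})+2v\tau\sigma\omega(I')\le\bar r(\theta)+\bar r(\hat\theta_\tau)\le3\bar r(\theta).
$$
Now apply (3.2). The last assertion is the case $\tau=3$.

(ii) By (F2), there is an absolute $C_1\ge1$ such that $\mathrm XW/C_1$ is sub-Gaussian whenever $W$ is symmetric and 8-light. Let $\hat\theta$ be the estimator from DF($b,v$) for $\sigma=C_1$. For $x\in\mathcal E=\mathcal E(1/(5b),5C_1v)$ we have
$$
r(x;b,v\sigma)\le\tfrac25\|x\|,\qquad r(0;b,v\sigma)\le\tfrac15\|x\|.
$$
The guarantee at $\theta=x$ with $\xi=0$ shows that $\|\hat\theta(\mathrm Xx)\|>r(0;b,v\sigma)$ with probability at least $3/4$.

Suppose an 8-light $W$ takes its values in $\mathcal E$. Multiplying by a random sign, we may take it symmetric. At $\theta=0$ with $\xi=\mathrm XW/C_1$, the estimator then fails with probability at least $3/4$, a contradiction. Lemma 5.1 completes the proof. ∎

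**Proof of Theorem 4.2.** (i) Take $\sigma=1$ and $L=(2N)^{1/4}$. By adding independent Gaussian noise, split an observation $\mathrm X\theta+LZ$ into 29 independent observations of noise level $\sqrt{29}L$. Apply the estimator from G($a$) to each. Among the 29 estimates, choose the one that is the center of the smallest ball containing 15 of them.

If 15 of the estimates are within $r$ of $\theta$, the chosen one is within $3r$. By Hoeffding's inequality, its error exceeds $3r(\theta;a,\sqrt{29}L)$ with probability at most $e^{-29/8}$.

For sub-Gaussian $\xi$, run this procedure on $Y+LZ$. Let $\xi'$ be an independent copy of $\xi$. By (3.1), the likelihood ratio of $\xi+LZ$ with respect to $LZ$ has second moment
$$
\mathbb Ee^{\langle\xi,\xi'\rangle/L^2}\le\mathbb Ee^{|\xi|^2/(2L^4)}\le\Big(1-\frac1{2N}\Big)^{-N/2}\le\sqrt2.
$$
By Cauchy–Schwarz, the failure probability is at most $(\sqrt2e^{-29/8})^{1/2}<1/4$. Finally, $3\sqrt{29}L\le20N^{1/4}$.

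(ii) From now on $L$ is as in Lemma 5.3. Put
$$
\varepsilon_j=\tfrac14(6a)^{j-k},\qquad\mathcal E_j=\{x:\ r(x;a,L)\le\varepsilon_j\|x\|\}.
$$
If $y\in\mathcal H_{4\varepsilon_j}(\mathcal E_j)$, some $x\in\mathcal E_j$ has $\|x-y\|\le4\varepsilon_j\|y\|$, and so $\|x\|\le2\|y\|$. Since $r(\cdot\,;a,L)$ is $a$-Lipschitz,
$$
r(y;a,L)\le(2+4a)\varepsilon_j\|y\|\le\varepsilon_{j+1}\|y\|.
$$
Thus Lemma 5.3 applies. As $\mathcal E(\varepsilon_0/(2a),2L/\varepsilon_0)\subseteq\mathcal E_0$, Lemma 5.1 gives the claim.

(iii) Put $\varepsilon=1/(8k)$, and let $s=2^h$ be the least power of two with $s^{1-1/q}\ge24aT/\varepsilon$. Then $\kappa^h\le\kappa(192aTk)^\gamma$. Set
$$
\eta=\frac\varepsilon{6a},\qquad\lambda=\frac{6L\kappa^h}\varepsilon,\qquad\mathcal E_0=\mathcal E(\eta,\lambda),\qquad\mathcal E_{j+1}=\mathcal H_{4\varepsilon}(\mathcal E_j).
$$
By induction, each $y\in\mathcal E_j$ with $j\le k$ is a convex combination $\sum_ip_ix_i$ of points $x_i\in\mathcal E_0$ satisfying $\|x_i\|\le(1+4\varepsilon)^j\|y\|\le2\|y\|$. Choose $z_i\in\mathbb L_{I_i}$ with
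$$
\|x_i-z_i\|\le2\eta\|y\|,\qquad\|z_i\|\le4\|y\|,\qquad\omega(I_i)\le2\|y\|/\lambda.
$$

Draw $s$ of the $z_i$ independently with probabilities $p_i$. By symmetrization and the type inequality, for some outcome their average is within $8Ts^{1/q-1}\|y\|$ of $\sum_ip_iz_i$. After $h$ rounds of (A3), this average lies in a structure of complexity at most $2\kappa^h\|y\|/\lambda$. Therefore
$$
r(y;a,L)\le\big(2a\eta+8aTs^{1/q-1}+2L\kappa^h/\lambda\big)\|y\|\le\varepsilon\|y\|.
$$
Lemmas 5.3 and 5.1 give C($1/\eta,C\lambda$), as claimed. ∎

# Part II. Particular models and structures

## 6. Linear regression with sparsity structure

Let $\Theta=\mathbb R^p$, with any design and any norm. Write $e_s(\theta)$ for the distance from $\theta$ to the $s$-sparse vectors. Here $p>N$ is allowed.

**Corollary 6.1.** *Suppose that under Gaussian noise some estimator satisfies $\|\hat\theta-\theta\|\le a\,e_{2s}(\theta)+\sigma\omega$ with probability at least $3/4$ for all $\theta$. Put $K=\exp(C_a\sqrt{\log(eN)})$, where $C_a$ depends only on $a$. Then for some test seminorm,*
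$$
\|x\|\le K\big(e_{2s}(x)+\omega|\mathrm Xx|_*\big)\qquad\text{for all }x.
$$
*Moreover, for each $\tau\ge3$, an estimator of the form (3.4) has error at most $K(e_s(\theta)+\tau\sigma\omega)$ with probability at least $1-3\cdot2^{-\tau^2/2}$, under every sub-Gaussian noise.*

*Proof.* Apply Theorem 4.2(ii), which does not need (A3), to the supports of size at most $2s$. Define $\bar r$ using the supports of size at most $s$ and $\kappa=1$. The proof of Theorem 4.1(i) applies with $I'=I\cup J$. ∎

A compatibility condition of the form (3.3) is thus necessary, within the factor $K$, for every estimator, even under Gaussian noise.

The remaining sections prove Theorem 4.3. We take $\sigma=1$. Appending zero rows to $\mathrm X$ increases $N$ without affecting G or DF, so it suffices to use at most $N$ observations.

## 7. Sequence model with two structures

**Proof of Theorem 4.3(i).** Let $n=\lfloor N/2\rfloor$ and $\Theta=\mathbb R^n\times\mathbb R^n$ with the Euclidean norm. Take
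$$
Y_1=\theta_1+\xi_1,\qquad Y_2=n^{-1/2}\theta_2+\xi_2,\qquad\mathbb L_\pm=\{\theta:\theta_2=\pm\theta_1\},\qquad\omega(\pm)=32\sqrt n.
$$

*Gaussian noise.* Put $\hat s=\operatorname{sign}\langle Y_1,Y_2\rangle$ and $\hat\theta=(Y_1,\hat sY_1)$. By symmetry, suppose $\mathbb L_+$ is the subspace nearer to $\theta$, and let $\beta=|\theta_2-\theta_1|=\sqrt2\operatorname{dist}(\theta,\mathbb L_+)$. Then
$$
\|\hat\theta-\theta\|\le2|\xi_1|+\beta+2|\theta_1|\,1\{\hat s\ne1\}.
$$
If $|\theta_1|\ge2\beta+13\sqrt n$, the statistic $\langle Y_1,Y_2\rangle$ has mean at least $|\theta_1|^2/(2\sqrt n)$ and variance $|\theta_1|^2+|\theta_2|^2/n+n\le5|\theta_1|^2$. Chebyshev's inequality then gives $\mathbb P(\hat s\neq1)\le20/169<1/8$. Also $|\xi_1|^2\le8n$ with probability at least $7/8$. Whatever the size of $\theta_1$, the error is therefore at most $5\beta+32\sqrt n$ with probability at least $3/4$. This proves G(8).

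*Unknown noise.* Consider two scenarios, labelled $\pm$. In each, $\theta=(u,\pm u)$ with $u\sim\mathrm N(0,\frac{\sqrt n}4\mathrm I)$. The pairs $(\xi_{1i},\xi_{2i})$ are centered Gaussian, independent of each other and of $u$, with variances $1/2$ and covariance $\mp1/4$. Both noises are sub-Gaussian. In both scenarios $Y_1$ and $Y_2$ are uncorrelated, so $Y$ has the same law.

Assume DF($b,v$). Since $\mathbb P(|\xi_1|>2\sqrt n)\le1/8$, scenario $\pm$ gives
$$
\mathbb P\big(|\hat\theta_2\mp Y_1|\le(32v+2)\sqrt n\big)\ge5/8.
$$
Under the common law, both events occur with probability at least $1/4$, and then $|Y_1|\le(32v+2)\sqrt n$. But $|Y_1|^2$ has the law of $(\frac{\sqrt n}4+\frac12)\chi^2_n$. Hence $32v+2\ge cn^{1/4}$, and $v\ge1$ gives the claim. ∎

**Remark 7.1.** In the coordinates $(Y_{1i}\pm Y_{2i})/\sqrt2$, both noises have independent Gaussian entries with variances $1/4$ and $3/4$. Unknown heteroscedasticity alone therefore produces the largest possible price.

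## 8. Matrix+noise model with tree structure

In the next model, each block of the signal leaves a trace in the Gram matrix of the following block. Under Gaussian noise this trace can be read. A sub-Gaussian noise, however, can imitate all blocks but the last.

### 8.1. The model

Fix $k\ge1$ and $m\ge m_0$. Put $n_\ell=m^{14\ell}$ and $d_\ell=m^3n_\ell$ for $0\le\ell\le k+1$. A parameter is a sequence of matrices $\theta_\ell\in\mathbb R^{d_{\ell-1}\times d_\ell}$, $1\le\ell\le k+1$. The design divides block $\ell$ by $\delta_\ell$, where $\delta_\ell=n_\ell^{-1/2}$ for $\ell\le k$ and $\delta_{k+1}=1/d_{k+1}$. Equivalently, we observe
$$
\bar Y_\ell=\theta_\ell+\delta_\ell\xi_\ell,\qquad1\le\ell\le k+1.
$$
There are at most $2m^{28k+20}\le m^{50k}$ observations.

Take a rooted tree of depth $k+1$ in which each node of depth $\ell-1$ has $M_\ell=2^{n_\ell}$ children. Let $\mathcal T_\ell$ be the set of nodes of depth $\ell$, so that $|\mathcal T_\ell|\le2^{2n_\ell}$. Write $\bar u$ for the parent of $u$.

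Given unit vectors $z_u\in\mathbb R^{d_\ell}$ for $u\in\mathcal T_\ell$, let $A_u=z_{\bar u}z_u^T$, placed in block $\ell$. For a leaf $w$ with path $u_1,\dots,u_{k+1}=w$, put
$$
x_w=\sum_{\ell\le k+1}A_{u_\ell},\qquad x_w^-=\sum_{\ell\le k}A_{u_\ell}.
$$
The structures are the nonempty sets $I$ of leaves, with $\mathbb L_I=\operatorname{span}\{x_w:w\in I\}$.

Every $x\in\mathbb L_I$ can be written as $\sum_uc_uA_u$, where $u$ ranges over the nodes on the paths to $I$. Each $c_u$ of depth at most $k$ is the sum of the coefficients of its children. In particular, every block of $x$ has rank at most $|I|$.

**Lemma 8.1.** *For $m_0$ large enough, the $z_u$ can be chosen so that:*

(a) *$|\langle z_u,z_{u'}\rangle|\le1/(64m)$ for distinct nodes of the same depth;*

(b) *for every test seminorm, some leaf $w$ has $|\mathrm Xx_w^-|_*\le C$.*

*Proof.* Choose the $z_u$ independently and uniformly in $\{\pm d_\ell^{-1/2}\}^{d_\ell}$. Fix $\ell\ge1$ and drop it from $n,d,M$. By Hoeffding's inequality, (a) fails at this depth with probability at most $2^{4n+1}e^{-mn/8192}\le e^{-n}$.

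For a set $S$ of $s$ nodes, (3.1) applied to $\sqrt{d/s}\sum_{u\in S}z_u$ gives
$$
\mathbb P\Big(\Big|\sum_{u\in S}z_u\Big|^2>2s+\frac{4sx}d\Big)\le e^{-x}. \tag{8.1}
$$
Put $\Lambda_s=\log(eM/s)$, and note that $s\Lambda_s\ge\log(eM)\ge n\log2$ for $1\le s\le M$. There are at most $M$ parents, hence at most $e^{2s\Lambda_s}$ sets of $s$ siblings. Use (8.1) with $x=5s\Lambda_s$ for all these sets, and with $x=3n$ for complete sets of siblings. Outside an event of probability $M^{-2}+e^{-n}$, we obtain for all sets $S$ of siblings and all parents $t$,
$$
\sqrt n\,\Big|\sum_{u\in S}z_u\Big|\le5|S|\sqrt{\Lambda_{|S|}},\qquad\frac{\sqrt n}M\Big|\sum_{\bar u=t}z_u\Big|\le\sqrt{3n2^{-n}}. \tag{8.2}
$$
The failure probabilities sum to less than one over $\ell$. Fix an outcome at which (a) and (8.2) hold at all depths.

Let $|y|\le1$. Apply the first bound in (8.2) to the children of a given node that satisfy $\sqrt n\langle y,z_u\rangle\ge\tau$. Their proportion is at most $e^{1-\tau^2/25}$.

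Now draw $w$ uniformly. Conditionally on $u_{\ell-1}$, the one-dimensional marginals of $\mathrm XA_{u_\ell}=\sqrt{n_\ell}\,z_{u_{\ell-1}}z_{u_\ell}^T$ obey this tail bound. By (F2), after conditional centering this vector is $C$ times a conditionally sub-Gaussian vector. The blocks are orthogonal, so successive conditioning shows that the sum of the centered terms is $C$ times a sub-Gaussian vector.

By the second bound in (8.2), the conditional means have total Euclidean norm at most 1. Therefore (3.2) gives $\mathbb E|\mathrm Xx_w^-|_*\le C$, which proves (b). ∎

**Lemma 8.2.** *Let the noise be Gaussian and $1\le\ell\le k$. There are an orthogonal projection $Q_\ell$ in $\mathbb R^{d_\ell}$ and a set $\mathcal V_\ell\subseteq\mathcal T_\ell$, both computed from $\bar Y_{\ell+1}$ alone, such that $|\mathcal V_\ell|\le16m$ and $|Q_\ell z_t|\ge1/2$ for $t\in\mathcal T_\ell\setminus\mathcal V_\ell$. Moreover, for every $\theta$,*
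$$
\|Q_\ell\theta_{\ell+1}\|_{\rm op}\le2s_{2m+1}(\theta_{\ell+1})+2\zeta_\ell, \tag{8.3}
$$
*where $\zeta_\ell\geq0$ is a random variable with $\mathbb E\zeta_\ell^2\le Cm^{-4}$.*

*Proof.* Write $B=\theta_{\ell+1}$, $\delta=\delta_{\ell+1}$ and $\bar Y_{\ell+1}=B+\delta Z$. Let $P$ project onto $2m$ leading eigenvectors of
$$
H=\bar Y_{\ell+1}\bar Y_{\ell+1}^T-\delta^2d_{\ell+1}\mathrm I.
$$
Set $Q_\ell=\mathrm I-P$ and $\mathcal V_\ell=\{t\in\mathcal T_\ell:|Pz_t|\ge1/2\}$. The lower bound on $|Q_\ell z_t|$ is then immediate.

By Lemma 8.1(a), the Gram matrix of any $16m$ of the $z_t$ has norm at most $5/4$. If they all belonged to $\mathcal V_\ell$, we would get $4m\le\sum_t|Pz_t|^2\le\frac54\cdot2m$, which is false. This bounds $|\mathcal V_\ell|$.

Let $R$ project onto the row space of $B$, which has dimension at most $d_\ell$. Put
$$
\zeta_\ell^2=\delta^2\big(2\|ZR\|^2_{\rm op}+\|ZZ^T-d_{\ell+1}\mathrm I\|_{\rm op}\big).
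$$
By (F3), $\mathbb E\zeta_\ell^2\le C\sqrt{d_\ell d_{\ell+1}}/n_{\ell+1}=Cm^{-4}$. For unit $y$ we have $2\delta|y^TBZ^Ty|\le\frac12|B^Ty|^2+2\delta^2\|ZR\|^2_{\rm op}$. Hence
$$
\tfrac12BB^T-\zeta_\ell^2\mathrm I\preceq H\preceq\tfrac32BB^T+\zeta_\ell^2\mathrm I.
$$
For unit $y$ in the range of $Q_\ell$, the number $y^THy$ is at most the $(2m+1)$-th largest eigenvalue of $H$. Thus $\frac12|B^Ty|^2\le\frac32s^2_{2m+1}(B)+2\zeta_\ell^2$, which gives (8.3). ∎

### 8.2. A general norm

**Proof of Theorem 4.3(ii).** For a matrix $B$ in block $\ell$, define
$$
[B]=\max\Big\{\sum_{j\le m}s_j(B),\ \max_{S\subseteq\mathcal T_\ell,\,|S|\le m}\ \sum_{u\in S}|Bz_u|\Big\}.
$$
Then $1\le[A_u]\le2$ and $[B]\le m\|B\|_{\rm op}$. Take
$$
\|\theta\|=\max_\ell2^{-\ell}[\theta_\ell],\qquad\omega(I)=C_0|I|^4/m,
$$
with $C_0$ a large absolute constant. Unions of sets of leaves give (A3) with $\kappa=16$.

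*Structures with at most $m$ leaves.* Let $\Pi_\ell$ be the Frobenius projection onto $\operatorname{span}\{A_t:t\in\mathcal V_\ell\}$. The Gram matrix of these $A_t$ is within $1/4$ of the identity in the $\ell_1\to\ell_1$ operator norm. Consequently,
$$
[\Pi_\ell B]\le4\sum_{t\in\mathcal V_\ell}|\langle B,A_t\rangle|\le64[B]. \tag{8.4}
$$
Set $\tilde\theta_\ell=\Pi_\ell\bar Y_\ell$ for $\ell\le k$, and $\tilde\theta_{k+1}=\bar Y_{k+1}$.

Let $|I|\le m$ and $\theta=x+e$ with $x=\sum_uc_uA_u\in\mathbb L_I$. Let $S$ be the set of nodes of depth $\ell+1$ on the paths to $I$. Since $x_{\ell+1}$ has rank at most $m$, we have $s_{2m+1}(\theta_{\ell+1})\le s_{m+1}(e_{\ell+1})\le[e_{\ell+1}]/m$. Lemma 8.1(a) gives
$$
\sum_{u\in S}|Q_\ell x_{\ell+1}z_u|\ge\frac12\sum_{u\in S}|c_u|\,|Q_\ell z_{\bar u}|.
$$
Each $c_t$ is the sum of its children's coefficients, so Lemma 8.2 yields
$$
\begin{aligned}
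\sum_{t\in\mathcal T_\ell\setminus\mathcal V_\ell}|c_t|&\le2\sum_{u\in S}|c_u|\,|Q_\ell z_{\bar u}|\\
&\le4\big(m\|Q_\ell\theta_{\ell+1}\|_{\rm op}+[e_{\ell+1}]\big)\le12[e_{\ell+1}]+8m\zeta_\ell.
\end{aligned}
$$
Together with (8.4), this gives
$$
[\tilde\theta_\ell-\theta_\ell]\le65\big([e_\ell]+24[e_{\ell+1}]+16m\zeta_\ell\big)+\delta_\ell[\Pi_\ell Z_\ell].
$$

The set $\mathcal V_\ell$ is independent of $Z_\ell$, so the first inequality in (8.4) gives $\mathbb E\,\delta_\ell[\Pi_\ell Z_\ell]\le64m\delta_\ell\le C/m$. Also $\mathbb E\,m\zeta_\ell\le C/m$ and $\mathbb E\,\delta_{k+1}[Z_{k+1}]\le C/m$. Sum these random terms with weights $2^{-\ell}$ and apply Markov's inequality. With probability at least $7/8$,
$$
\|\tilde\theta-\theta\|\le a_0\operatorname{dist}(\theta,\mathbb L_I)+C/m\qquad\text{for all }I\text{ with }|I|\le m. \tag{8.5}
$$

*All structures.* By (F3), $\mathbb E\|\bar Y-\theta\|\le2m^{5/2}$. Hence $\|\bar Y-\theta\|\le\Delta=16m^{5/2}$ with probability at least $7/8$. Let $\hat\theta=\tilde\theta$ if $\|\tilde\theta-\bar Y\|\le2\Delta$, and $\hat\theta=\bar Y$ otherwise. On that event,
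$$
\|\hat\theta-\theta\|\le\min\{3\Delta,\ \|\tilde\theta-\theta\|\}.
$$
Since $\omega(I)\ge3\Delta$ when $|I|>m$, this and (8.5) prove G($a_0$).

*Unknown noise.* By Theorem 4.1(ii), DF($b,v$) implies C($5b,Cv$). For the corresponding test seminorm, take $w$ from Lemma 8.1(b). We have $\|x_w^-\|\ge1/2$ and $\operatorname{dist}(x_w^-,\mathbb L_{\{w\}})\le\|A_w\|\le2^{-k}$. Inequality (3.3) becomes
$$
\tfrac12\le5b\,2^{-k}+Cv/m.\qquad∎
$$

### 8.3. The Euclidean norm

**Proof of Theorem 4.3(iii).** Take $m=k\vee m_0$, $\|\theta\|^2=\sum_\ell|\theta_\ell|^2$ and $\omega(I)=C_0|I|$. Then (A3) holds with $\kappa=2$.

*Gaussian noise.* Put $\hat\theta_{k+1}=\bar Y_{k+1}$, which has mean squared error at most 1. For $\ell\le k$, condition on $\bar Y_{\ell+1}$ and apply (F4) to $\bar Y_\ell$, with the subspaces
$$
\mathbb M_S=\operatorname{span}\{A_t:t\in\mathcal V_\ell\cup S\},\qquad S\subseteq\mathcal T_\ell,
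$$
and the weights $3n_\ell|S|$. These are admissible because $(1+e^{-3n_\ell})^{|\mathcal T_\ell|}\le2$. Thus, for every $S$,
$$
\mathbb E|\hat\theta_\ell-\theta_\ell|^2\le C\big(\mathbb E\operatorname{dist}^2(\theta_\ell,\mathbb M_S)+|S|+m/n_\ell\big). \tag{8.6}
$$

Write $\theta=x+e$ with $x=\sum_uc_uA_u\in\mathbb L_I$. If $|I|>m$, take for $S$ all nodes of depth $\ell$ on the paths to $I$. Summing (8.6) gives
$$
\mathbb E\|\hat\theta-\theta\|^2\le C(\|e\|^2+k|I|)\le C(\|e\|^2+|I|^2).
$$

If $|I|\le m$, take for $S=S_\ell$ only the nodes of depth $\ell$ at which these paths branch. Then $\sum_\ell|S_\ell|\le|I|$. Every other node of depth $\ell$ on the paths has the same coefficient as its unique child on the paths. By Lemmas 8.1(a) and 8.2,
$$
\Big|\sum_{t\in\mathcal T_\ell\setminus(\mathcal V_\ell\cup S_\ell)}c_tA_t\Big|^2\le8\sum_{u\in\mathcal T_{\ell+1}}c_u^2|Q_\ell z_{\bar u}|^2\le16|Q_\ell x_{\ell+1}|^2.
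$$
Restrict to the row space of $x_{\ell+1}$, which has dimension at most $m$. By (8.3) and $s_{2m+1}(\theta_{\ell+1})\le|e_{\ell+1}|/\sqrt m$,
$$
|Q_\ell x_{\ell+1}|\le\sqrt m\,\|Q_\ell\theta_{\ell+1}\|_{\rm op}+|e_{\ell+1}|\le3|e_{\ell+1}|+2\sqrt m\,\zeta_\ell.
$$
Summing (8.6) now gives $\mathbb E\|\hat\theta-\theta\|^2\le C(\|e\|^2+|I|+km^{-3})\le C(\|e\|^2+|I|^2)$. In both cases Markov's inequality yields G($a_0$), for $a_0$ and $C_0$ large enough.

*Unknown noise.* Choose $w$ as in Section 8.2. Now $\|x_w^-\|=\sqrt k$, $\operatorname{dist}(x_w^-,\mathbb L_{\{w\}})\le1$ and $\omega(\{w\})=C_0$. Hence DF($b,v$) implies $\sqrt k\le5b+Cv$. ∎

## References

[1] E. Belitser and N. Nurushev. General framework for projection structures. arXiv:1904.01003, 2019.

[2] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001), 203–268.

[3] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inform. Theory* 60 (2014). arXiv:1311.6239.

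[4] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35 (2007), 2313–2351.

[5] A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22 (2009), 211–231.

[6] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994), 238–270.

[7] C. Gao, A. W. van der Vaart and H. H. Zhou. A general framework for Bayes structured linear models. *Ann. Statist.* 48 (2020), 2848–2878.

[8] A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* 14 (2020). arXiv:1803.06446.

[9] A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.

[10] C. Marteau and T. Sapatinas. Minimax signal detection under weak noise assumptions. arXiv:1611.09008, 2016.

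[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[13] A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint, 2024.

[14] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66 (2020), 302–323.

[15] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[16] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
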